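# A Direct Convergence Proof for a Multiparameterized Conjugate Gradient Method for Monotone Equations

Claude

*Autonomous unpublished manuscript*

Sun, Liu, and Wang introduced a multiparameterized conjugate gradient method (MPCGM) for monotone equations on a closed convex set. Their main theorem states that its residuals tend to zero. We derive this theorem from one inequality, which bounds each residual by quantities that vanish with the steps. The proof needs no argument by contradiction, no subsequence, no lower bound on the step size, and no passage from the lower limit to the limit. It covers every infinite sequence generated by MPCGM when the mapping is continuous and monotone and a solution exists; the original Lipschitz hypothesis is not needed. For the companion minimization method, we show that the squared gradient norms are summable if the objective is bounded below and has a Lipschitz gradient.

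## 1. Introduction

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm on $\mathbb R^n$. We consider two problems.

(i) Given a continuous monotone mapping $F:\mathbb R^n\to\mathbb R^n$ and a nonempty closed convex set $\mathcal X$, solve

$$F(x)=0,\qquad x\in\mathcal X. \tag{1}$$

(ii) Given a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ with gradient $g$, solve

$$\min_{x\in\mathbb R^n} f(x). \tag{2}$$

Sun, Liu, and Wang [1] proposed MPCGM for problem (1) and a related method, NCGM, for problem (2). Their search direction descends from that of Fletcher and Reeves [2] and its modification by Zhang, Zhou, and Li [3]. MPCGM combines it with the hyperplane projection of Solodov and Svaiter [4], which was adapted to convex constraints in [5]. The main result of [1], Theorem 1, states that $\|F(x_k)\|\to0$ if (1) is solvable and $F$ is also Lipschitz continuous on $\mathcal X$.

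The convergence proofs for such methods that we know fall into two groups. Those in the first group bound the step size from below by means of a Lipschitz constant that is valid at the trial points; see [1], [6, Lemma 4.3], and [7]. Those in the second group use continuity only. They suppose that the residuals stay away from zero, extract convergent subsequences of iterates and directions, and reach a contradiction in the line search. This gives $\liminf\|F(x_k)\|=0$, and a further cluster point argument gives the limit. The second approach goes back to [4], and short recent versions are [6, Theorem 4.1] and [8, Theorem 1]. These are the closest earlier arguments, and the simplest we know that can be adapted to the hypotheses of [1]. General frameworks are developed in [9, 10].

Our observation is that the direction of MPCGM can be nearly orthogonal to $F(x_k)$ only when $\|F(x_k)\|$ is much larger than $\|F(x_{k-1})\|$. Since consecutive residuals become close, this yields a direct bound on $\|F(x_k)\|$.

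Section 2 treats MPCGM and Section 3 treats NCGM. Section 4 compares the proof with earlier ones, and Section 5 concludes. The contributions are the following.

(i) The main theorem of [1] receives a direct proof, for every continuous monotone $F$ for which (1) is solvable.

(ii) If $F$ is also locally Lipschitz on $\mathbb R^n$, the same inequality gives $\sum_k\|F(x_k)\|^4<\infty$.

(iii) If $f$ is bounded below and $g$ is Lipschitz on $\mathbb R^n$, then NCGM satisfies $\sum_k\|g(x_k)\|^2<\infty$.

## 2. Multiparameterized Conjugate Gradient Method

Let $P_{\mathcal X}$ denote the nearest point projection onto $\mathcal X$. We use its standard nonexpansiveness property [11].

**Lemma 1.** *For all $x,y\in\mathbb R^n$,*

$$\|P_{\mathcal X}[x]-P_{\mathcal X}[y]\|\le\|x-y\|. \tag{3}$$

**Assumption 1.**

(1) Problem (1) has a solution $x^*$.

(2) $F$ is continuous, and $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$.

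Throughout, $F_k=F(x_k)$.

**Algorithm 1** (MPCGM [1]).

*Step 0.* Fix $c,\sigma,\beta>0$, $\nu\ge0$, $\rho\in(0,1)$, $\gamma\in(0,2)$, and $x_0\in\mathcal X$. Put $k=0$.

*Step 1.* Stop if $F_k=0$.

*Step 2.* Put $d_0=-F_0$ and, for $k\ge1$,

$$d_k=-\left(c+\frac{\langle F_k,d_{k-1}\rangle}{\|d_{k-1}\|^2}\right)F_k+\frac{\|F_k\|^2}{\|d_{k-1}\|^2}\,d_{k-1}. \tag{4}$$

*Step 3.* Put $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $t\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ satisfying

$$-\langle F(x_k+td_k),d_k\rangle\ge\sigma t\,\|\nu F_k+F(x_k+td_k)\|\,\|d_k\|^2. \tag{5}$$

*Step 4.* Stop if $z_k$ solves (1). Otherwise put

$$w_k=\nu F_k+F(z_k),\qquad \xi_k=\frac{\langle F(z_k),x_k-z_k\rangle}{\|w_k\|^2},\qquad x_{k+1}=P_{\mathcal X}[x_k-\gamma\xi_kw_k], \tag{6}$$

increase $k$ by one, and return to Step 1.

The positive stopping tolerance used in [1] can only truncate this sequence. As in [1], the convergence theorem concerns infinite sequences, so $F_k\ne0$ and $w_k\ne0$ for all $k$.

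The next lemma is purely algebraic. Its inequality (8) is the key to the proof.

**Lemma 2.** *Let $F_0,F_1,\dots$ be any nonzero vectors, and define $d_k$ by Step 2. Then every $d_k$ is nonzero, and*

$$-\langle F_k,d_k\rangle=c\|F_k\|^2,\qquad \|d_k\|\ge c\|F_k\|\qquad(k\ge1). \tag{7}$$

*Moreover, with $u_k=d_k/\|d_k\|$ and $K=1+2/c^2$,*

$$\|F_k\|\le\|F_k-F_{k-1}\|+K\langle -F_k,u_k\rangle\qquad(k\ge2). \tag{8}$$

*Proof.* In the inner product of (4) with $F_k$, the two fractions cancel. This gives the identity in (7), and the Cauchy–Schwarz inequality gives the bound. In particular, $d_k\ne0$ by induction.

Let $k\ge2$ and $m=\min\{\|F_{k-1}\|,\|F_k\|\}$. By (4) and (7),

$$\|d_k\|\le c\|F_k\|+\frac{2\|F_k\|^2}{\|d_{k-1}\|}\le\left(c+\frac2c\right)\frac{\|F_k\|^2}{m}=\frac{K\langle-F_k,d_k\rangle}{m}. \tag{9}$$

Thus $m\le K\langle-F_k,u_k\rangle$. Since $\|F_k\|\le m+\|F_k-F_{k-1}\|$, inequality (8) follows. □

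*Remark 1.* Step 3 is finite. As $t\to0$, the left side of (5) tends to $-\langle F_k,d_k\rangle>0$ and the right side tends to zero.

The next lemma is the usual estimate for hyperplane projections [4], in the form needed for (6); compare [1, Lemma 5].

**Lemma 3.** *Under Assumption 1, an infinite sequence $\{x_k\}$ generated by MPCGM is bounded, and both $x_{k+1}-x_k$ and $z_k-x_k$ tend to zero.*

*Proof.* Put $r_k=\xi_k\|w_k\|$. Multiplying (5) at $t=\alpha_k$ by $\alpha_k/\|w_k\|$ gives the first inequality below, so $\xi_k\ge0$. The second follows from (3), because $x_k\in\mathcal X$:

$$\sigma\|z_k-x_k\|^2\le r_k,\qquad \|x_{k+1}-x_k\|\le\gamma r_k. \tag{10}$$

Monotonicity gives $\langle F(x),x-x^*\rangle\ge0$ for every $x$. Taking $x=x_k$ and $x=z_k$, we obtain

$$\langle w_k,x_k-x^*\rangle\ge\langle F(z_k),x_k-z_k\rangle=\xi_k\|w_k\|^2.$$

Hence, by (3),

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*-\gamma\xi_kw_k\|^2\le\|x_k-x^*\|^2-\gamma(2-\gamma)r_k^2. \tag{11}$$

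So $\{x_k\}$ is bounded and $\sum_k r_k^2<\infty$. Now apply (10). □

We can now prove the main theorem.

**Theorem 1.** *Under Assumption 1, every infinite sequence generated by MPCGM satisfies*

$$\lim_{k\to\infty}\|F(x_k)\|=0.$$

*Proof.* Put $y_k=x_k+\rho^{-1}\alpha_kd_k$. By Lemma 3, $y_k-x_k\to0$ and $x_k-x_{k-1}\to0$, and all the points $x_k,y_k$ lie in one closed ball $B$.

Let $k\ge2$. If $\alpha_k=\beta$, then (7) gives $\|F_k\|\le\rho\|y_k-x_k\|/(c\beta)$. Otherwise the step $\alpha_k/\rho$ was rejected in (5), so

$$\langle-F_k,u_k\rangle\le\|F(y_k)-F_k\|+\langle-F(y_k),u_k\rangle\le\|F(y_k)-F_k\|+\sigma\|\nu F_k+F(y_k)\|\,\|y_k-x_k\|, \tag{12}$$

and we insert this bound into (8). In both cases,

$$\|F_k\|\le\|F_k-F_{k-1}\|+K\|F(y_k)-F_k\|+M\|y_k-x_k\|, \tag{13}$$

where $M=\max\{\rho/(c\beta),\ K\sigma(1+\nu)\max_B\|F\|\}$. The right side of (13) tends to zero because $F$ is uniformly continuous on $B$. □

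The proof of the main theorem is complete. The rest of this section records by-products and is not needed for it.

**Corollary 1.** *In the setting of Theorem 1, $\{x_k\}$ converges to a solution of (1). If $F$ is also locally Lipschitz on $\mathbb R^n$, then*

$$\sum_k\|F_k\|^4<\infty,\qquad \min_{j\le k}\|F_j\|=o(k^{-1/4}).$$

*Proof.* The bounded sequence has a cluster point $\bar x\in\mathcal X$, and $F(\bar x)=0$ by Theorem 1. By (11) with $x^*=\bar x$, the distance $\|x_k-\bar x\|$ is nonincreasing, so it tends to zero.

If $F$ is locally Lipschitz, it is Lipschitz on $B$. Then (10) and (13) give $\|F_k\|=O(r_{k-1}+\sqrt{r_k})$, and $\sum_k r_k^2<\infty$ yields the first assertion of the display. The second follows from

$$\frac k2\min_{j\le k}\|F_j\|^4\le\sum_{k/2\le j\le k}\|F_j\|^4\to0.\qquad □$$

*Remark 2.* The requirement $w_k\ne0$ is automatic for $\nu>0$, since $w_k=0$ would make the left side of (5) equal to $\nu\langle F_k,d_k\rangle<0$.

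For $\nu=0$, Step 4 is undefined if $F(z_k)=0$ and $z_k\notin\mathcal X$. Contrary to [1, Remark 3], this can happen: take $F(a,b)=(a,0)$, $\mathcal X=\{(a,b):b\le a\}$, $x_0=(1,1)$, and $\beta=1$. One may prevent it by rejecting such trial points in Step 3. The line search remains finite, and (12) still holds at a point rejected in this way. Theorem 1 therefore covers this variant as well.

## 3. The Companion Method for Unconstrained Optimization

We turn to problem (2) and write $g_k=g(x_k)$.

**Assumption 2.**

(1) $f$ is bounded below.

(2) For some $L>0$, $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

**Algorithm 2** (NCGM [1]).

*Step 0.* Fix $c>0$, $\rho,\gamma\in(0,1)$, and $x_0\in\mathbb R^n$. Put $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Form $d_k$ as in Algorithm 1, with $g_k$ in place of $F_k$. Let $\alpha_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ satisfying

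$$f(x_k+td_k)-f(x_k)\le\gamma t\langle g_k,d_k\rangle. \tag{14}$$

*Step 3.* Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

The line search is finite because $\langle g_k,d_k\rangle<0$. Theorem 2 of [1] gives $\liminf\|g_k\|=0$ when, in addition, a minimizer exists and the initial level set is bounded. The following statement contains it.

**Theorem 2.** *Under Assumption 2, every infinite sequence generated by NCGM satisfies $\sum_k\|g_k\|^2<\infty$. In particular, $g_k\to0$.*

*Proof.* Let $k\ge2$. From $\alpha_{k-1}\le1$ and (7),

$$\|g_k\|\le\|g_{k-1}\|+L\|d_{k-1}\|\le(1/c+L)\|d_{k-1}\|.$$

The first inequality in (9) now gives $\|d_k\|\le D\|g_k\|$, where $D=c+2/c+2L$. Integrating $g$ along $d_k$ and using (7), we get, for $t>0$,

$$f(x_k+td_k)-f(x_k)\le t\langle g_k,d_k\rangle+\frac{Lt^2}{2}\|d_k\|^2\le\left(1-\frac{LD^2t}{2c}\right)t\langle g_k,d_k\rangle.$$

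So (14) holds whenever $0<t\le\tau:=2c(1-\gamma)/(LD^2)$, and hence $\alpha_k\ge\min\{1,\rho\tau\}$. Therefore

$$f(x_k)-f(x_{k+1})\ge\gamma c\min\{1,\rho\tau\}\,\|g_k\|^2.$$

Summing over $k\ge2$ proves the theorem. □

Cancelling $\|d_{k-1}\|$ by means of Lipschitz continuity is a familiar device; see, for example, [8, Lemma 8]. The rest of this proof is the standard Armijo argument.

## 4. Comparison with Earlier Proofs

Several ingredients of Section 2 are not new.

- Relation (7) and the first inequality in (9) are in [1].
- Lemma 3 and the use of the last rejected trial point belong to the approach of [4].
- The quantity $\langle-F_k,u_k\rangle$ is the analogue of the one in Zoutendijk's condition [12].

What we add is inequality (8) and the resulting bound (13).

The proof in [1] uses a separate lemma bounding the step size from below, followed by an argument by contradiction. As printed, that argument excludes only $\inf_k\|F_k\|>0$, so it needs a further step to reach the stated limit. The step size lemma also applies the Lipschitz bound at a trial point that may lie outside $\mathcal X$. Neither issue arises in Section 2.

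The more demanding comparison is with the continuity proofs in [6, 8]. These concern other directions, but they can be adapted to MPCGM. Both that adaptation and our proof start from (7) and Lemma 3, and they continue as follows.

| Adapted continuity proof | Proof in Section 2 |
|---|---|
| Suppose that $\inf_k\Vert F_k\Vert>0$. | Not needed. |
| Under this supposition, bound $\Vert d_k\Vert$ below and above. | The single estimate (9), with no supposition. |
| Deduce that $\alpha_k\to0$. | Not needed. |
| Extract convergent subsequences of $x_k$ and $d_k$. | Not needed. |
| Pass to the limit in the rejected test and in (7), and obtain a contradiction. | Insert the rejected test into (8). |
| From $\liminf\Vert F_k\Vert=0$, extract a cluster point that solves (1). | Not needed. |
| Apply (11) at that point to obtain the full limit. | Not needed. |

In exchange, our proof uses the one-line case $\alpha_k=\beta$, the bound on $\|x_{k+1}-x_k\|$ in (10), and one triangle inequality in Lemma 2. This is the sense in which we claim it is simpler.

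Compactness enters only through the fact that $F$ is bounded and uniformly continuous on a ball. The proof of Theorem 1 therefore holds in any real Hilbert space, with $\sup_B$ in place of $\max_B$, provided that $F$ is bounded and uniformly continuous on bounded sets.

## 5. Conclusion

For a solvable continuous monotone equation on a closed convex set, the residuals along any infinite run of MPCGM tend to zero. The projection estimate makes the steps vanish, and inequality (13) transfers this directly to the residuals. For an objective that is bounded below and has a Lipschitz gradient, the same estimate of the direction shows that the gradients of NCGM are square summable.
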